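# The Discarded Labels of Data-Augmented Contrastive Density Estimation Are a Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-augmented noise contrastive estimation pools $n$ observations with $\rho n$ draws from a known reference density, and trains on the pool without recording which points are real. In this paper, we ask what the discarded labels are worth. We show that they can be converted into new observations from the unknown density that are asymptotically independent of the entire training set, although every original observation remains in that set. Suppose that the ratio of the target to the reference is positive, bounded by $L$, and $\beta$-Hölder on $[0,1]^d$. For $\beta>d/2$, the number of new observations has the sharp threshold $\rho n/(L+\rho)$. For $\beta\le d/2$, the threshold is $n^{2\beta/d}$ up to a logarithmic factor. Without augmentation it is $n^{2\beta/(2\beta+d)}$, and we determine the transition as $\rho$ decreases. The labels also select among arbitrary trained networks with leading constant one, without sample splitting or any bound on network complexity.

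**Keywords:** Contrastive learning, data augmentation, data fission, model selection, nonparametric density estimation

## 1. Introduction

Many uses of a flexible density estimator require observations that it has not seen. Examples include choosing a network architecture, calibrating an anomaly detector, and universal inference (Wasserman et al., 2020). These observations are usually obtained by withholding part of the sample from training.

Noise contrastive estimation (Gutmann and Hyvärinen, 2012) learns a density by classifying data against draws from a reference distribution. Li and Lin (2026) proposed a nonparametric version that first adds $\rho n$ reference draws to the data. A deep network estimates the resulting mixture, and the reference component is then subtracted. As in an argument of Yang and Barron (1999), mixing removes the need for a lower bound on the target. The method of Li and Lin attaches to each pooled point a label stating whether it was observed or simulated. The labels serve to derive the mixture density and are not used again. Can they take the place of held-out data?

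Added noise is known to split information in parametric models. This is the basis of Gaussian randomization (Rasines and Young, 2023), data fission (Leiner et al., 2025), and data thinning (Neufeld et al., 2024; Dharamshi et al., 2025). The closest antecedent of our setting is Poisson fission by addition. When a simulated count is added to an observed count, the latter is conditionally binomial given the total. This yields a conditional likelihood, but no independent copy of the data. Hidden synthetic points have also been used for generalization bounds (Garg et al., 2021) and false discovery control (Marandon et al., 2024).

Two other lines of work concern the simulation of samples. Sample amplification (Axelrod et al., 2020, 2024) enlarges an i.i.d. sample, possibly altering the original points; for smooth densities it gains only $o(n)$ points with vanishing error. Asymptotic equivalence relates univariate density estimation and binary regression to white noise (Nussbaum, 1996; Grama and Nussbaum, 1998). The boundary $\beta=d/2$ is familiar from that theory (Brown and Zhang, 1998; Reiß, 2008). Our problem differs because the augmented sample stays fixed and the new points must be independent of it. To our knowledge, it has not been considered before.

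We obtain three results.

(i) For $\beta>d/2$, in every dimension, the labels yield asymptotically $\rho n/(L+\rho)$ new observations. The total variation error tends to zero below this threshold and to one above it.

(ii) For every $\beta>0$ and $0\le\rho\le1$, possibly depending on $n$, we determine the threshold up to a logarithmic factor.

(iii) We give a selection rule with leading constant one for arbitrary estimators trained on the augmented sample. Its remainder is of smaller order than the minimax estimation error for every $\beta$ and $d$. No rule has this property without augmentation.

Section 2 formulates the problem and gives a simple generator. Section 3 establishes the thresholds, and Section 4 treats model selection. Section 5 concludes. Proofs are in Appendix A, and the cited tools are stated in Appendix B.

## 2. Generating test data from the labels

We first define what a generated test set must achieve, and then describe a basic construction.

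### 2.1 Problem setup

Let $X_1,\dots,X_n$ be i.i.d. with density $f_0$ on $\Omega=[0,1]^d$. Independently, let $\tilde Z_1,\dots,\tilde Z_m$ be i.i.d. from a fixed known density $f_{\mathcal R}$, where $m=\rho n$ and $0\le\rho\le1$. The augmented sample $\mathbf Y=(Y_1,\dots,Y_{n+m})$ lists all these points in uniformly random order. Put $C_i=1$ if $Y_i$ is an observation and $C_i=0$ otherwise. We write

$$
r=\frac{f_0}{f_{\mathcal R}},\qquad f_{\mathcal M}=\frac{f_0+\rho f_{\mathcal R}}{1+\rho}.
$$

**Assumption 1** *The density $f_{\mathcal R}$ is continuous and positive on $\Omega$. The target belongs to the class $\mathcal P$ of densities with $r\in\mathcal H^\beta(\Omega,B_0)$ and $l\le r\le L$, where $0<l<1<L\le B_0$. Decreasing $L$ if necessary, we take $L=\sup_{\mathcal P}\|r\|_\infty$.*

Corollary 10 and Theorem 11 also allow $l=0$.

**Definition 2** *A generator of size $k$ is a randomized map from $(\mathbf Y,\mathbf C)$ to $\mathbf W\in\Omega^k$. The optimal generation error is*

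$$
\delta_n(k)=\inf_{\text{generators}}\ \sup_{f_0\in\mathcal P}\ \mathrm{TV}\big(\mathcal L(\mathbf Y,\mathbf W),\ \mathcal L(\mathbf Y)\otimes f_0^{\otimes k}\big).
$$

The estimator of Li and Lin (2026) is a function of $\mathbf Y$ and independent noise. The same holds for networks fitted to $\mathbf Y$ by stochastic gradient descent. Hence every probability guarantee for such estimators with $k$ held-out observations holds with $\mathbf W$, up to the error of the generator.

**Lemma 3** *Given $\mathbf Y$, the labels are distributed as independent Bernoulli variables with means $\pi_i=r(Y_i)/\{r(Y_i)+\rho\}$, conditioned on $\sum_iC_i=n$.*

**Remark 4** *The following calculation explains the threshold, although it does not prove it. For local perturbations of $\log r$, the labels have Fisher information density $mf_0/(r+\rho)$. A new sample of size $k$ has information density $kf_0$. The first dominates the second throughout $\mathcal P$ exactly when $k\le m/(L+\rho)$. The generated sample thus carries information that pooling had concealed from the learner.*

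### 2.2 Methodology

Sampling from an ordinary density estimate fails for large $k$, because its estimation error becomes detectable. We instead use very noisy estimates that are nearly unbiased *given $\mathbf Y$*. Let $G=\lceil\log^2m\rceil$, and fix an integer $p$ with $\beta\le p+1$. Set $\gamma=l$, or $\gamma=\rho$ when $l=0$ and $\rho>0$ is fixed.

**Step 1. Cells and groups.** Divide $\Omega$ into $J$ cubes of side $h=J^{-1/d}$, called cells. Independently of the data and of each other, assign the indices to disjoint groups, leaving each unassigned with probability bounded away from zero. A group with assignment probability $\alpha$ has *load* $T=\alpha m/J$. The *design* consists of $\mathbf Y$ and this assignment. A *kit* consists of $G$ groups of equal load.

**Step 2. A conditionally unbiased estimate.** The mean of $(1-C_i)/\rho$ under independent labels is $v(Y_i)$, where $v=1/(r+\rho)$. For group $g$ of a kit, let $\hat v_g$ be the cellwise least squares fit of degree $p$ to these responses. Let $\hat z_g$ be $1-\gamma\hat v_g$ clipped to $[-\lambda,\lambda]$, where $\lambda=1-\gamma/(2L+2)$. Define

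$$
\check r=\frac1\gamma\sum_{j=0}^{G}\ \prod_{g=1}^{j}\hat z_g-\rho. \tag{1}
$$

This estimates the geometric series for $1/v-\rho$, using independent factors in each power.

**Step 3. Rejection sampling.** Draw $\lceil4Lk\rceil$ proposals from $f_{\mathcal R}$. For the $j$th proposal $x$ in a cell, compute (1) from the $j$th kit. Accept $x$ with probability $\check r(x)/(2L)$, clipped to $[0,1]$. Return the first $k$ accepted points.

Whenever a step of a construction is impossible, the output is an arbitrary fixed value.

## 3. Theoretical analysis

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $m$, $k$ or $f_0$. A quantity is *negligible* if it is $O(m^{-a})$ for every $a>0$.

### 3.1 Reduction to independent labels

For fixed $t\in\mathbb R$, put $r_t=re^{t/\sqrt m}$. Given the design, let $\mathbb P_t$ make the labels independent with means $r_t(Y_i)/\{r_t(Y_i)+\rho\}$.

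On a cell $Q$, let $\Phi$ be an orthonormal basis of the polynomials of degree at most $p$ on the unit cube, transported to $Q$. Call the design *regular* if, for each group and cell, the Gram matrix $\Sigma=\sum_i\Phi(Y_i)\Phi(Y_i)^\top$ of their common points lies between

$$
\{1\pm(\log m)^{-1/4}\}\ \alpha n\int_Q(r+\rho)f_{\mathcal R}\,\Phi\Phi^\top \tag{2}
$$

in the positive semidefinite order.

**Lemma 5 (Conditional bias)** *Suppose that $J\to\infty$, there are at most $m$ groups, and all loads are at least $\log^3m$. The design is regular outside an event of negligible probability. For a regular design and under $\mathbb P_t$, the estimate (1) from a kit of load $T$ is bounded, is independent across cells, and satisfies*

$$
\|\mathbb E_t\check r-r_t\|_\infty\le Ch^\beta .
$$

*Moreover, $\|\check r-r_t\|_\infty\le C(T^{-1/2}\log m+h^\beta)$ outside an event of negligible probability. If $l>0$, a kit also provides an estimate of $\log r_t$ with the same properties.*

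The constraint $\sum_iC_i=n$ cannot be ignored when a fixed fraction of the labels is used. However, it concerns only the scale of $r$, which does not affect the density being sampled.

**Lemma 6 (Removing the constraint)** *Let $m\to\infty$, and let $f_*$ be $f_0$ or $f_{\mathcal M}$. Suppose that a generator reads only assigned labels. Suppose also that, for each fixed $t$, its output law under $\mathbb P_t$ is within $o(1)$ of $f_*^{\otimes k}$ in total variation, uniformly over the targets and over sets of designs whose probabilities tend uniformly to one. Then, uniformly over the targets,*

$$
\mathrm{TV}\big(\mathcal L(\mathbf Y,\mathbf W),\mathcal L(\mathbf Y)\otimes f_*^{\otimes k}\big)\to0 .
$$

### 3.2 The exact threshold

Two obstacles limit every generator. The reference points give finite spatial resolution, and their labels contain finite information.

**Lemma 7 (Converse)** *Under Assumption 1, let $k/n^{2\beta/(2\beta+d)}\to\infty$. Then $\delta_n(k)\to1$ if either*

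$$
\text{(a) }\ \frac{m^{2\beta/d}}{k}\to0,\qquad\text{or}\qquad\text{(b) }\ \limsup\frac{m}{k(L+\rho)}<1 .
$$

Our main result shows that the information bound is attained.

**Theorem 8 (Exact threshold)** *Suppose that Assumption 1 holds with $\beta>d/2$ and that $m/n^{2\beta/(2\beta+d)}\to\infty$. Then*

$$
\delta_n(k)\longrightarrow
\begin{cases}
0,&\text{if }\ \limsup k(L+\rho)/m<1,\\[2pt]
1,&\text{if }\ \liminf k(L+\rho)/m>1.
\end{cases}
$$

For $\rho=1$ and a reference close to the target, the labels therefore supply almost $n/2$ new observations.

The generator in Section 2.2 loses a logarithmic factor. To attain the constant, we generate a whole Poisson configuration in each cell by coupling its sufficient statistic with that of the labels. The coupling errors are small in each cell but would accumulate across cells. A rejection step driven by Lemma 5 cancels them to arbitrarily high order. This step borrows ideas from Bernoulli factories (Keane and O'Brien, 1994) and rejection kernels (Brennan et al., 2018).

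### 3.3 Arbitrary smoothness and augmentation ratio

**Theorem 9** *Suppose that Assumption 1 holds.*

*(i) We have $\delta_n(k)\to0$ if $k=o(n^{2\beta/(2\beta+d)})$, or if $m\to\infty$ and $k=o\{(m\wedge m^{2\beta/d})/\log^7m\}$.*

*(ii) We have $\delta_n(k)\to1$ if $k/k_n^*\to\infty$, where*

$$
k_n^*=\max\big\{n^{2\beta/(2\beta+d)},\ m\wedge m^{2\beta/d}\big\}.
$$

Without augmentation, sampling from a minimax estimator is optimal in order. For fixed $\rho>0$, the labels give a polynomial improvement at every smoothness. When $\beta<d/2$, the relevant error is the noiseless interpolation error $n^{-\beta/d}$, in place of the estimation error $n^{-\beta/(2\beta+d)}$.

A target that vanishes can still be tested through the mixture, which is the density that the network estimates.

**Corollary 10** *Let $\rho\in(0,1]$ be fixed, and allow $l=0$ in Assumption 1. If $k=o\{(n\wedge n^{2\beta/d})/\log^7n\}$, there is a generator such that*

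$$
\sup_{f_0\in\mathcal P}\mathrm{TV}\big(\mathcal L(\mathbf Y,\mathbf W),\mathcal L(\mathbf Y)\otimes f_{\mathcal M}^{\otimes k}\big)\to0 .
$$

## 4. Selecting a network without sample splitting

The architecture in Theorem 10 of Li and Lin (2026) depends on the unknown smoothness. Let $\tilde f_1,\dots,\tilde f_K\in L_2(\Omega)$ be any estimates computed from $\mathbf Y$ and independent randomness. They may differ in architecture, initialization or stopping time, and they may interpolate the training set.

Take one kit with $\alpha=1/(2G)$, and the largest $J$ for which $T\ge\log^3m$. Select

$$
\hat\jmath\in\operatorname*{arg\,min}_{j\le K}\|\tilde f_j-\check rf_{\mathcal R}\|_2 . \tag{3}
$$

The rule uses $p$ and an upper bound $L$, but not $\beta$.

**Theorem 11 (Oracle inequality)** *Let $\rho\in(0,1]$ be fixed, allow $l=0$ in Assumption 1, and let $\beta\le p+1$. For all large $n$, with probability at least $1-1/n$,*

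$$
\|\tilde f_{\hat\jmath}-f_0\|_2\le\min_{j\le K}\|\tilde f_j-f_0\|_2+C\left\{\sqrt{\frac{\log(Kn)\log^5n}{n}}+\Big(\frac{\log^5n}{n}\Big)^{\beta/d}\right\}.
$$

For polynomially many candidates, the remainder is $o(n^{-\beta/(2\beta+d)})$. Oracle inequalities with leading constant close to one are known for cross-validation of projection estimators (Arlot and Lerasle, 2016) and for kernel estimators (Lacour et al., 2017). The latter also compare candidates with an undersmoothed estimate, and add a penalty for the dependence between them. Rule (3) needs no such penalty and no structure on the candidates.

The next result shows that augmentation is essential, and that the exponent $\beta/d$ cannot be improved.

**Theorem 12** *Under Assumption 1, consider any selection rule with access to $(\mathbf Y,\mathbf C)$ and the candidates. For all large $n$, there are $f_0\in\mathcal P$ and a randomized map from $\mathbf Y$ to two candidates, one always equal to $f_0$, such that*

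$$
\Pr\big(\|\tilde f_{\hat\jmath}-f_0\|_2\ge c\,\epsilon_n\big)\ge1/3 .
$$

*Here $\epsilon_n=n^{-\beta/d}$ for any $\rho\le1$, and $\epsilon_n=n^{-\beta/(2\beta+d)}$ if $\rho=0$.*

## 5. Conclusions

The labels created by data augmentation can replace a held-out sample for any procedure trained on the pooled data. For smooth positive densities, their value is asymptotically $\rho n/(L+\rho)$ observations. This gives the augmentation ratio and the quality of the reference a precise joint meaning.

Several questions remain. A logarithmic gap is left for $\beta\le d/2$. We have not studied the computational cost of the coupling in Theorem 8. Our bounds use the ambient dimension, and the threshold under compositional structure is open.

## Appendix A. Proofs of lemmas and theorems

### A.1 Proof of Lemma 3

On $\{\sum_ic_i=n\}$, the joint density of $(\mathbf Y,\mathbf C)$ is proportional to $\prod_if_0(y_i)^{c_i}\{\rho f_{\mathcal R}(y_i)\}^{1-c_i}$. Dividing by $\prod_i(f_0+\rho f_{\mathcal R})(y_i)$ gives the claim. ∎

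### A.2 Proof of Lemma 5

The matrix $\alpha n\int_Q(r+\rho)f_{\mathcal R}\Phi\Phi^\top$ is the mean of $\Sigma$, and its eigenvalues are of order $T/\rho\ge T$. Entrywise Bernstein inequalities and a union bound prove regularity.

Fix a regular design and put $v_t=1/(r_t+\rho)$. This function has bounded Hölder norm, so on each cell it is within $Ch^\beta$ of a polynomial of degree $p$. We have

$$
\hat v_g(x)=\rho^{-1}\Phi(x)^\top\Sigma^{-1}\sum_i\Phi(Y_i)(1-C_i).
$$

There are $O(T/\rho)$ summands. Each has weight $O(1/T)$, and $1-C_i$ has mean and variance $O(\rho)$. Polynomial reproduction gives $\|\mathbb E_t\hat v_g-v_t\|_\infty\le Ch^\beta$. Bernstein's inequality for the finitely many coefficients gives

$$
\|\hat v_g-\mathbb E_t\hat v_g\|_\infty\le CT^{-1/2}\log m
$$

outside an event of negligible probability.

For large $m$, the function $z=1-\gamma v_t$ takes values in a fixed compact subinterval of $(-\lambda,\lambda)$. Clipping therefore occurs with negligible probability. By Cauchy–Schwarz it also has negligible effect on the mean.

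For $z,z_1,\dots,z_j\in[-\lambda,\lambda]$,

$$
\Big|\prod_{g\le j}z_g-z^j\Big|\le j\lambda^{j-1}\max_g|z_g-z| .
$$

Apply this to the $\hat z_g$ and, using their independence, to their means. Since $r_t=\gamma^{-1}\sum_{j\ge0}z^j-\rho$ and $\lambda^G$ is negligible, both bounds follow. Boundedness and independence across cells are immediate.

If $l>0$, then $\rho v_t$ also stays in a compact subinterval of $(-\lambda,\lambda)$. The same product construction applies to the two series in

$$
\log r_t=\log\gamma+\sum_{j\ge1}\frac{z^j}{j}-\sum_{j\ge1}\frac{(\rho v_t)^j}{j}.\qquad∎
$$

### A.3 Proof of Lemma 6

Let $I$ be the set of assigned indices, and put

$$
\sigma^2=\sum_i\pi_i(1-\pi_i),\qquad \sigma_c^2=\sum_{i\notin I}\pi_i(1-\pi_i),\qquad b=\frac{n-\sum_i\pi_i}{\sqrt m}.
$$

We have $\sigma^2\le Cm$. At least half the mass of $f_0$ lies in $\{r\ge1/2\}$, where $\pi_i(1-\pi_i)\ge c\rho$. Hence $\sigma_c^2\ge cm$ with probability tending to one. The sum $\sum_i(1-\pi_i)$ has mean $m$ and variance at most $m$, so $b=O_P(1)$.

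It therefore suffices to prove conditional convergence along any sequence of targets and admissible designs with $\sigma_c^2\ge cm$ and $b$ bounded. Let

$$
U=m^{-1/2}\sum_{i\in I}(C_i-\pi_i).
$$

By Lemmas 3 and 15, the true law of the assigned labels has density $g_n(U)+o(1)$ with respect to $\mathbb P_0$, uniformly, where

$$
g_n(u)=\frac{\sigma\,\phi\{\sqrt m(b-u)/\sigma_c\}}{\sigma_c\,\phi(\sqrt m\,b/\sigma)} .
$$

These functions are uniformly bounded and uniformly Lipschitz.

For arbitrary measurable sets $A_n\subset\Omega^k$, define signed measures

$$
\mu_n(du)=\mathbb E_0\big[\{\mathbf 1(\mathbf W\in A_n)-f_*^{\otimes k}(A_n)\};\,U\in du\big].
$$

For each $t$, the sequence $\mathbb E_0e^{tU}$ is bounded. Tilting the assigned labels by $e^{tU}$ gives their law under $\mathbb P_t$. The hypothesis thus implies $\int e^{tu}\mu_n(du)\to0$ for every $t$.

The positive and negative parts of $\mu_n$ are tight, with bounded exponential moments of every order. Every weak limit of $\mu_n$ has zero Laplace transform and is therefore zero. The Arzelà–Ascoli theorem now gives $\int g_n\,d\mu_n\to0$. Up to $o(1)$, this integral equals $\Pr(\mathbf W\in A_n\mid\text{design})-f_*^{\otimes k}(A_n)$. Since the $A_n$ were arbitrary, the result follows. ∎

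### A.4 Proof of Lemma 7

*The prior.* Fix a small $\eta>0$. Mixing a nearly extremal ratio with the constant $1$ gives a density $f_*=r_*f_{\mathcal R}$ that satisfies the Hölder and range constraints strictly, with $r_*\ge L-\eta$ on some cube. Divide that cube into $J$ equal cubes. Let $\varphi_j$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, one supported in each cube.

Put $\epsilon=cJ^{-\beta/d}$. Choose $J$ so that $J/k^{d/(2\beta)}\to0$ sufficiently slowly. Then

$$
k\epsilon^2\to\infty,\qquad (n\vee k)\epsilon^2/J\to0,\qquad\text{and, in case (a),}\quad m/J\to0. \tag{4}
$$

Write $\mu_j=\int f_*\varphi_j\asymp1/J$, $\sigma_j=\int f_*\varphi_j^2\asymp1/J$, and $\sigma=\sum_j\sigma_j$. For independent uniform signs $\theta_j$, define

$$
f_\theta=f_*\Big(1+\epsilon\sum_j\theta_j\varphi_j\Big)\Big/z_\theta,\qquad z_\theta=1+\epsilon\bar\theta,\qquad\bar\theta=\sum_j\theta_j\mu_j .
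$$

For small $c$, these densities belong to $\mathcal P$. Call the law with a generator's output *real*, and the law with a new i.i.d. sample $\mathbf W$ *ideal*.

Under both laws, additionally draw $n'\sim\mathrm{Poisson}(2nz_\theta)$ and observations $X_{n+1},X_{n+2},\dots$ from $f_\theta$. Given $\theta$, these are independent of everything else, so adjoining them does not change total variation. We work on $\{n'\ge n\}$, whose probability tends to one.

The points $X_1,\dots,X_{n'}$ form a Poisson process. Under the real law, conditionally on these points, the $\tilde Z_i$ and $\mathbf W$, the signs are consequently independent with means $\psi_j=\tanh H_j$, where

$$
H_j=\sum_{i\le n'}a_j(X_i)-2n\epsilon\mu_j,\qquad a_j=\operatorname{artanh}(\epsilon\varphi_j).
$$

Given $\theta$, the mean and variance of $H_j$ are both $O(n\epsilon^2/J)=o(1)$.

*The test.* Set $w=0$ in case (a), and $w=\rho/(r_*+\rho)$ in case (b). Define

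$$
\zeta_j=\sum_{i\le m}\{(1-w)a_j\}(\tilde Z_i)-\sum_{i\le n}(wa_j)(X_i),\qquad \psi_j^+=\tanh(H_j+\zeta_j).
$$

Every pooled point contributes $(1-w)a_j$ to $H_j+\zeta_j$, so $\psi_j^+$ does not depend on the labels. Put

$$
D_j=\sum_{i\le k}\varphi_j(W_i)-k\mu_j,\qquad V=\sum_jD_j(\theta_j-\psi_j^+),
$$

$$
E=\big\{n'\ge n,\ \ V\ge(1-\eta)k\epsilon\sigma,\ \ |D|^2\le(1+\eta)k\sigma\big\}.
$$

It suffices to show that $E$ has ideal probability tending to one and real probability tending to zero.

We use the following fact. If independent vectors $\xi_i\in\mathbb R^J$ are uniformly bounded and $\sum_i\mathbb E\xi_i\xi_i^\top\preceq(Ck/J)\,\mathrm{Id}$, then

$$
\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|^2\le\sum_i\mathbb E|\xi_i|^2+o_P(k). \tag{5}
$$

Indeed, the diagonal terms of the squared norm have total variance $O(k)$, and the cross terms have total variance $O(k^2/J)$.

In case (a), $\zeta_j\ge0$ and $\sum_j\zeta_j\le2\epsilon m$. In case (b),

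$$
\mathbb E(\zeta_j\mid\theta)=n\int wa_j(f_*-f_\theta)=O(m\epsilon^2/J).
$$

The second moments of the vector summands of $\zeta/\epsilon$ add up to

$$
\{1+o(1)\}\,m\int\frac{f_*}{r_*+\rho}\sum_j\varphi_j^2 .
$$

Since $m=O(k)$ in this case, (4) and (5) give

$$
|\zeta|^2\le\epsilon^2\Big\{\frac{m\sigma}{L-\eta+\rho}+o_P(k)\Big\}. \tag{6}
$$

In both cases it follows that $J^{-1}\sum_j|\psi_j^+|=o_P(1)$.

*The ideal law.* Here $\mathbb E(D_j\mid\theta)=k\epsilon(\theta_j\sigma_j-\mu_j\bar\theta)/z_\theta$, and $\bar\theta=o_P(1)$. Given everything except $\mathbf W$, the statistic $V$ has mean $k\epsilon\{\sigma+o_P(1)\}$ and variance at most $4k=o(k^2\epsilon^2)$. Also, $|\mathbb E(D\mid\theta)|^2=O(k^2\epsilon^2/J)=o(k)$, so (5) gives $|D|^2\le k\sigma+o_P(k)$. Thus $\Pr(E)\to1$.

*The real law.* Put $e_j=\psi_j^+-\psi_j$, so that

$$
V=\sum_jD_j(\theta_j-\psi_j)-\sum_jD_je_j .
$$

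The first sum is conditionally centered with variance at most $|D|^2$. On $\{|D|^2\le(1+\eta)k\sigma\}$ it is therefore $o_P(k\epsilon)$.

In case (a), $0\le e_j\le\zeta_j$ and $D_j\ge-k\mu_j$. Hence

$$
-\sum_jD_je_j\le Ck\epsilon m/J=o(k\epsilon).
$$

In case (b), $|e_j|\le|\zeta_j|$. On the same event, Cauchy–Schwarz and (6) give

$$
-\sum_jD_je_j\le k\epsilon\sigma\left\{\sqrt{\frac{(1+\eta)m}{k(L-\eta+\rho)}}+o_P(1)\right\}.
$$

For small $\eta$, the square root is eventually below $1-2\eta$. Thus $\Pr(E)\to0$ in both cases. ∎

### A.5 Proof of Theorem 8

The second assertion is Lemma 7(b). For the first, choose $\eta>0$ such that eventually $k\le(1-7\eta)m/(L+\rho)$.

*The design and a pilot.* Put

$$
b=\frac{\beta\wedge1}{5d},\qquad\varepsilon=\min\Big\{b,\ \frac12-\frac d{4\beta}\Big\},\qquad A=\lceil3/b\rceil,\qquad J\asymp m^{1-\varepsilon}.
$$

Then $mh^{2\beta}\to0$. Form $G$ main groups, each with $\alpha=(1-2\eta)/G$ and load $T\asymp m^\varepsilon/G$. Give each main group $A$ auxiliary kits. The auxiliary groups share total assignment probability $\eta$ equally, so their loads are of order $T/G$. The remaining probability $\eta$ is unassigned.

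Partition $\Omega$ into coarse cubes $R$ of side comparable to $m^{-1/(2d)}$. On $R$, estimate $r$ by $\#\{i:Y_i\in R\}/(n\int_Rf_{\mathcal R})-\rho$. On each cell, let the constant $\bar r$ be the value of this estimate at the center. Bernstein's inequality and Hölder continuity give $\|\bar r-r\|_\infty\le m^{-b}$ with probability tending to one.

The pilot depends only on $\mathbf Y$. Fix a regular design satisfying this bound. By Lemma 6, we may work under $\mathbb P_t$.

On a cell $Q$, define $\vartheta$ so that $T^{-1/2}\vartheta^\top\Phi$ is the $L_2(Q)$ projection of $\log(r_t/\bar r)$ onto the polynomials of degree $p$. Put $r^\circ=\bar r\exp(T^{-1/2}\vartheta^\top\Phi)$. Then

$$
|\vartheta|\le Cm^{-b/2},\qquad\|r^\circ-r_t\|_\infty\le Ch^\beta. \tag{7}
$$

Replacing $r_t$ by $r^\circ$ in all main groups changes the label law by $O(mh^{2\beta})=o(1)$ in squared Hellinger distance. We make this replacement.

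*Two exponential families.* Fix a cell and a main group, and put $\kappa=(1-\eta)\alpha m/(L+\rho)$. Let $\mathsf P_u$ be the law of their labels when the ratio is $\bar r\exp(T^{-1/2}u^\top\Phi)$. Let $\mathsf Q_u$ be the law of a Poisson configuration $\omega$ on $Q$ whose intensity is $\kappa f_{\mathcal R}$ times this ratio. We want to simulate $\mathsf Q_\vartheta$.

With $\bar\pi=\bar r/(\bar r+\rho)$, the centered sufficient statistics are

$$
S=T^{-1/2}\sum_i(C_i-\bar\pi)\Phi(Y_i),\qquad S'=T^{-1/2}\Big\{\sum_{x\in\omega}\Phi(x)-\kappa\bar r\int_Qf_{\mathcal R}\Phi\Big\}.
$$

Let $\mathcal I$ and $\mathcal I'$ be their covariance matrices at $u=0$. By (2),

$$
\mathcal I=\{1+o(1)\}\frac{\alpha m\,\bar r}{T(\bar r+\rho)}\int_Qf_{\mathcal R}\Phi\Phi^\top,\qquad \mathcal I'=\frac{\kappa\bar r}T\int_Qf_{\mathcal R}\Phi\Phi^\top .
$$

Both are bounded, and $\mathcal I'\preceq\mathcal I$ for large $m$. Let $\Lambda_u=d\mathsf P_u/d\mathsf P_0$ and $\Lambda'_u=d\mathsf Q_u/d\mathsf Q_0$. Expanding the cumulant functions gives, uniformly for complex $|u|\le1$,

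$$
\Lambda_u=e^{u^\top S-u^\top\mathcal Iu/2+O(T^{-1/2})},\qquad \Lambda'_u=e^{u^\top S'-u^\top\mathcal I'u/2+O(T^{-1/2})}. \tag{8}
$$

*An approximate kernel.* Let $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'\sim N(0,\mathcal I')$ and $\Gamma''\sim N(0,\mathcal I-\mathcal I')$ are independent. Using Lemma 14, draw labels with marginal law $\mathsf P_0$ given $\Gamma$. Conditionally independently, draw $\omega$ with marginal law $\mathsf Q_0$ given $\Gamma'$. We can arrange that

$$
|S-\Gamma|+|S'-\Gamma'|\le T^{-1/2}\log^2m
$$

outside an event of negligible probability.

The generator draws $\omega$ from its conditional law given the labels in this coupling. This kernel depends only on the design. If the labels have law $\mathsf P_u$, then $\omega$ has density

$$
\tilde\Lambda_u(\omega)=\mathbb E(\Lambda_u\mid\omega)
$$

with respect to $\mathsf Q_0$, where the expectation refers to the coupling.

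Let $M_u=e^{u^\top\Gamma-u^\top\mathcal Iu/2}$ and $M'_u=e^{u^\top\Gamma'-u^\top\mathcal I'u/2}$. Since $\Gamma''$ is independent of $(\Gamma',\omega)$, we have $\mathbb E(M_u\mid\omega)=\mathbb E(M'_u\mid\omega)$. Therefore, with suprema over complex $|u|\le1/\log m$,

$$
\sup_u|\tilde\Lambda_u-\Lambda'_u|\le\mathbb E(\Xi\mid\omega),\qquad \Xi=\sup_u|\Lambda_u-M_u|+\sup_u|M'_u-\Lambda'_u| .
$$

The vectors $S,S',\Gamma,\Gamma'$ have bounded exponential moments, so $\mathbb E\Xi^2\le C$. Outside an event of negligible probability, $|\Gamma|\vee|\Gamma'|\le\log m$, and (8) gives $\Xi\le CT^{-1/2}\log m$.

Call $\omega$ *good* if $|S'|\le2\log m$ and $\mathbb E(\Xi\mid\omega)\le T^{-1/3}$. By the Cauchy–Schwarz and Markov inequalities, the other configurations have negligible probability under $\mathsf Q_0$. Another application of Cauchy–Schwarz gives the same conclusion under $\mathsf Q_\vartheta$.

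For good $\omega$, the modulus of $\Lambda'_u$ is bounded away from zero on $|u|\le1/\log m$. Thus $R_\omega(u)=\Lambda'_u/\tilde\Lambda_u$ is holomorphic there, with $R_\omega(0)=1$ and $|R_\omega-1|\le CT^{-1/3}$. Cauchy's estimates and (7) yield

$$
R_\omega(\vartheta)=1+\sum_{j=1}^AB_{\omega,j}(\vartheta,\dots,\vartheta)+O(m^{-1}), \tag{9}
$$

where the $j$-linear forms $B_{\omega,j}$ are known to the generator and have norm at most $CT^{-1/3}\log^jm$.

*The correction.* Each auxiliary kit estimates $\log r_t$ by Lemma 5. Subtract $\log\bar r$, project, and rescale as in the definition of $\vartheta$. This gives independent estimates $\hat\vartheta_1,\dots,\hat\vartheta_A$, also independent of $\omega$, with

$$
|\mathbb E_t\hat\vartheta_a-\vartheta|\le C\sqrt Th^\beta=o(1).
$$

Their norms are always $O(\sqrt T)$, and are $O(\log^2m)$ outside an event of negligible probability.

Reject $\omega$ if it is not good. Otherwise, accept it with probability

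$$
(1-\eta)\Big\{1+\sum_{j=1}^AB_{\omega,j}(\hat\vartheta_1,\dots,\hat\vartheta_j)\Big\},
$$

clipped to $[0,1]$. Since $T$ grows polynomially in $m$, clipping has negligible probability, uniformly over good $\omega$. By multilinearity and (9), the acceptance probability given a good $\omega$ is

$$
(1-\eta)R_\omega(\vartheta)\{1+O(\Delta)\},\qquad\Delta=\sqrt Th^\beta+m^{-1}.
$$

Accepted configurations therefore have subdensity $(1-\eta)\Lambda'_\vartheta\{1+O(\Delta)\}$ on the good set. Rejection has probability $\eta+O(\Delta)$. This outcome is within squared Hellinger distance $C\Delta^2$ of an ideal outcome, which rejects with probability $\eta$ and otherwise has law $\mathsf Q_\vartheta$.

*Combining the cells.* The $JG$ outcomes are independent, and

$$
JG\Delta^2\le C(mh^{2\beta}+m^{-1})\to0 .
$$

We may thus treat them all as ideal. By Hoeffding's inequality, outside an event of negligible probability every cell has at least $G'=\lfloor(1-2\eta)G\rfloor$ acceptances. Superpose the first $G'$ accepted configurations in each cell.

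Up to $o(1)$ in total variation, the result is a Poisson process with intensity $G'\kappa f_{\mathcal R}r^\circ$. By (7), replacing this intensity by $G'\kappa e^{t/\sqrt m}f_0$ costs $O(mh^{2\beta})$ in squared Hellinger distance. For large $m$, we have $G'\kappa\ge(1-6\eta)m/(L+\rho)$. Hence the process has at least $k$ points with probability tending to one.

Return $k$ of these points, chosen uniformly without replacement. Their law is within $o(1)$ of $f_0^{\otimes k}$, and Lemma 6 completes the proof. ∎

### A.6 Proofs of Theorem 9 and Corollary 10

Part (ii) follows from Lemma 7(a) if $\beta<d/2$, and from Lemma 7(b) otherwise.

For part (i), estimate $r$ from the real observations by the projection estimator in $L_2(f_{\mathcal R})$ onto piecewise polynomials on about $n^{d/(2\beta+d)}$ cubes. Project the result onto the closed convex set of admissible ratios. The usual bias and variance bounds give a density $\hat f\in\mathcal P$ with $\mathbb E\|\hat f-f_0\|_2^2\le Cn^{-2\beta/(2\beta+d)}$. Since $f_0$ is bounded below, $k$ draws from $\hat f$ have expected Kullback–Leibler divergence $O(kn^{-2\beta/(2\beta+d)})$ from $f_0^{\otimes k}$. Pinsker's inequality proves the first assertion.

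For the second assertion, we may enlarge $k$ so that $k\to\infty$. Use the generator of Section 2.2 with $G$ kits, $\alpha=1/(2G^2)$, and the largest $J$ for which $T\ge\log^3m$. Then $J\asymp m/\log^7m$, $k=o(J)$ and $kh^{2\beta}\to0$.

The probability that some cell receives more than $G$ proposals is negligible. Otherwise, given the proposals and a regular design, the acceptances are independent under $\mathbb P_t$. By Lemma 5 their probabilities are $r_t(x)/(2L)+O(h^\beta)$, and the leading terms are bounded away from zero and one. Removing the errors therefore costs $O(kh^{2\beta})$ in squared Hellinger distance.

Exact rejection sampling produces at least $k$ points with probability tending to one. Their density is proportional to $r_tf_{\mathcal R}$, and so equals $f_0$. Lemma 6 applies.

For Corollary 10, use $\lceil4(L+1)k\rceil$ proposals and acceptance probability $(\check r+\rho)/(2L+2)$. The same argument gives points with density proportional to $(r_t+\rho)f_{\mathcal R}$. This density is $f_{\mathcal M}\{1+O(m^{-1/2})\}$. Replacing it by $f_{\mathcal M}$ costs $O(k/m)=o(1)$ in squared Hellinger distance, so Lemma 6 applies again. ∎

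### A.7 Proof of Theorem 11

Consider first the model in which the pairs $(Y_i,C_i)$ are i.i.d. and $\Pr(C_i=1)=1/(1+\rho)$. The true model is obtained by conditioning on $\sum_iC_i=n$. This value is the mode of the binomial law, so the conditioning event has probability at least $1/(2n+1)$. It suffices to obtain failure probability $O(n^{-3})$ in the i.i.d. model.

The proof of regularity in Lemma 5 applies to this model as well. Condition on a regular design and on the candidates. The labels then have law $\mathbb P_0$. For $g=\tilde f_j-f_0$, the integral $\int g(\check r-\mathbb E_0\check r)f_{\mathcal R}$ is a sum of independent centered variables, one for each cell. The variable for $Q$ is bounded by $CJ^{-1/2}\|g\|_{L_2(Q)}$.

Put $e_j=\|\tilde f_j-f_0\|_2$. Hoeffding's inequality, a union bound and Lemma 5 give, with probability $1-O(n^{-3})$,

$$
|\langle\tilde f_j-f_0,\ \check rf_{\mathcal R}-f_0\rangle|\le e_j\Delta\quad\text{for all }j,\qquad \Delta=C\Big\{\sqrt{\log(Kn)/J}+h^\beta\Big\}.
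$$

Definition (3) now implies $e_{\hat\jmath}^2-2e_{\hat\jmath}\Delta\le e_j^2+2e_j\Delta$, and hence $e_{\hat\jmath}\le e_j+2\Delta$. Finally, $J\asymp n/\log^5n$. ∎

### A.8 Proof of Theorem 12

In each of $J$ cells, let $\chi_j$ be a difference of two disjoint rescaled bumps. Adjust one coefficient so that $\int\chi_jf_{\mathcal R}=0$. For small $c$, the densities

$$
f_\theta=f_{\mathcal R}\Big(1+cJ^{-\beta/d}\sum_j\theta_j\chi_j\Big),\qquad\theta\in\{-1,1\}^J,
$$

belong to $\mathcal P$. Let $\theta$ be uniform. We construct $\theta'$ from $\theta$ and $\mathbf Y$ so that $(\theta,\theta')$ is exchangeable given $(\mathbf Y,\mathbf C)$. If $f_\theta$ and $f_{\theta'}$ are presented in random order, any rule selects the position of $f_{\theta'}$ with probability $1/2$.

For general $\rho$, take $J\asymp n$ with $J\ge4n$. Obtain $\theta'$ by reversing the signs in all cells that contain no point of $\mathbf Y$. This leaves the likelihood unchanged and reverses at least $J/2$ signs. Thus $\|f_\theta-f_{\theta'}\|_2\ge cn^{-\beta/d}$.

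For $\rho=0$, let $\theta'$ be an independent posterior draw given $\mathbf Y$. Take $J$ to be a sufficiently large constant multiple of $n^{d/(2\beta+d)}$. The mutual information between $\theta$ and $\mathbf Y$ is at most $CnJ^{-2\beta/d}$. A Hamming ball of radius $J/4$ has prior mass at most $e^{-J/8}$. By Fano's inequality, the probability that $\theta$ and $\theta'$ differ in at most $J/4$ coordinates is at most

$$
8(CnJ^{-2\beta/d}+\log2)/J\le1/6 .
$$

Outside this event, $\|f_\theta-f_{\theta'}\|_2\ge cn^{-\beta/(2\beta+d)}$.

In both cases the claimed bound holds on average over $\theta$, and therefore for some $\theta$. ∎

## Appendix B. Supporting definitions and lemmas

**Definition 13 (Hölder class)** *Let $s$ be the largest integer strictly below $\beta$. The class $\mathcal H^\beta(\Omega,B_0)$ consists of functions whose partial derivatives of order at most $s$ are bounded by $B_0$, and whose derivatives of order $s$ are $(\beta-s)$-Hölder with constant $B_0$.*

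**Lemma 14 (Zaitsev, 1987)** *Let $S$ be a finite sum of independent centered vectors in $\mathbb R^D$, each of norm at most $a$. For every $x>0$, there is a coupling of $S$ with a centered Gaussian vector $\Gamma$ of the same covariance such that*

$$
\Pr(|S-\Gamma|>x)\le C_D\exp\{-x/(C_Da)\},
$$

*where $C_D$ depends only on $D$.*

Taking weak limits of binomial approximations extends Lemma 14 to centered integrals of bounded functions against a finite Poisson process.

**Lemma 15 (Platonov's local limit bound; see Pitman, 1997)** *Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$, and let $\phi$ be the standard normal density. For a universal constant $C$,*

$$
\sup_{j\in\mathbb Z}\big|\sigma\Pr(S=j)-\phi\{(j-\mu)/\sigma\}\big|\le C/\sigma .
$$
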